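\documentclass[oribibl]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\pta}{\mathcal{C}}
\newcommand{\dta}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\lab}{\mathcal{L}}
\newcommand{\inv}{\mathit{inv}}
\newcommand{\enab}{\mathit{enab}}
\newcommand{\prob}{\mathit{prob}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\pr}{\mathfrak{p}^{\sigma}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\init}{\mathsf{init}}

\begin{document}
\title{A Short Proof of EXPTIME-Completeness for Probabilistic Timed Automata Against Deterministic Timed Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fu, Li and Li showed that model-checking probabilistic timed automata (PTAs) against deterministic timed automata with Rabin acceptance is EXPTIME-complete. The task is to find the infimum and the supremum of the acceptance probability over the schedulers under which time diverges almost surely. We give a short, self-contained proof of this theorem. First, we identify the supremum with the optimum of a linear program by two inequalities; the infimum is obtained in the same way. This needs no product PTA and no correspondence between the schedulers of different models. Then we prove hardness directly from alternating Turing machines. With comparisons between clocks allowed in the specification, as in the original setting, the reduction works for one fixed PTA without clocks: a fair coin.
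\end{abstract}

\section{Introduction}

Probabilistic timed automata (PTAs)~\cite{KNSS02} describe systems in which real-time constraints interact with random choices. A requirement on the timed behaviour of such a system can be written as a timed automaton~\cite{AD94} that watches its runs. Verification then asks how small and how large a scheduler can make the probability of acceptance.

For untimed deterministic specifications, this question was solved by Sproston~\cite{Spr11}. Fu, Li and Li~\cite{FLL17} extended the solution to deterministic timed automata with Rabin acceptance (DTRAs). Their main theorem says that the resulting problem, called PTA-DTRA, is EXPTIME-complete.

Their proof is a chain of reductions. It builds a product PTA whose actions carry tuples of guards of the specification. It sets up bijections on paths and on schedulers, and shows that these preserve probabilities. Following~\cite{Spr11}, it then duplicates locations to detect the passage of time, passes to the region Markov decision process (MDP), and applies algorithms based on maximal end components. The correctness of these last steps is taken from the literature, and so is the hardness of reachability in PTAs~\cite{LS07}.

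\smallskip
\noindent{\em Our Contributions.}
We reprove the theorem in the setting of~\cite{FLL17}: well-formed PTAs, arbitrary Boolean combinations of clock constraints, constants in binary, and both extremal probabilities over time-divergent schedulers. The proof is simpler in three respects.
\begin{itemize}
\item Every scheduler in the proof is a scheduler of the given PTA. The specification merely runs alongside it. Regions serve to index the variables of a linear program, and two inequalities show that its optimum is the required value. No scheduler or measure is transferred between models.
\item One deletion procedure and one lemma deal with time-divergence, with the Rabin condition and with its complement. We can afford to try every set of modes of the specification, so neither an end-component decomposition nor a separate algorithm for the infimum is needed.
\item Hardness comes from a direct simulation with one transition per machine step. The PTA is a fixed fair coin, and the specification stores the tape by comparing clocks.
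\end{itemize}
Apart from elementary probability, we use two outside results: linear programming is in polynomial time~\cite{Kha79}, and alternating polynomial space equals EXPTIME~\cite{CKS81}. Neither concerns timed or probabilistic systems. Several ingredients of the proof are classical, and Section~\ref{sec:related} gives their origins. The undecidability result of~\cite{FLL17} for nondeterministic specifications is a separate theorem, which we do not revisit.

\section{Preliminaries}

A \emph{valuation} $\nu$ assigns a nonnegative real number to each of finitely many \emph{clocks}. We write $\nu+t$ for the result of adding $t$ to every clock, $\nu[X:=0]$ for the result of resetting the clocks in $X$, and $\mathbf 0$ for the zero valuation. A \emph{clock constraint} is a Boolean combination of $\mathbf{true}$ and inequalities $x\le c$, $c\le x$ and $x+c\le y+d$, where $x,y$ are clocks and $c,d$ are nonnegative integers.

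\subsection{Probabilistic Timed Automata}

\begin{definition}[Probabilistic Timed Automata]
A \emph{PTA} $\pta$ has finite sets of locations $L$, clocks $\cX$, actions and atomic propositions $\mathit{AP}$, and an initial location $\ell^*$. Each location $\ell$ has a label $\lab(\ell)\subseteq\mathit{AP}$ and a clock constraint $\inv(\ell)$. For each location $\ell$ and action $a$ there are a clock constraint $\enab(\ell,a)$ and a probability distribution $\prob(\ell,a)$ on $2^{\cX}\times L$.
\end{definition}

\noindent{\em States and Steps.}
A \emph{state} is a pair $(\ell,\nu)$ with $\nu\models\inv(\ell)$. The initial state is $(\ell^*,\mathbf 0)$. A \emph{choice} at $(\ell,\nu)$ is a pair $(t,a)$ of a delay $t\ge0$ and an action $a$ such that
\[
\nu+\tau\models\inv(\ell)\ \text{ for all }\tau\in[0,t],\qquad \nu+t\models\enab(\ell,a).
\]
After this choice, an outcome $(X,\ell')$ is drawn from $\prob(\ell,a)$, and the PTA proceeds to $(\ell',(\nu+t)[X:=0])$. As in~\cite{FLL17}, the PTA is assumed \emph{well-formed}: for every outcome of positive probability, this pair is again a state. A \emph{path} is a sequence of such steps.

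\smallskip
\noindent{\em Schedulers.}
A \emph{scheduler} $\sigma$ selects a choice at the end of every finite path that follows it.\footnote{In~\cite{FLL17} the delay and the action are selected one after the other. This is equivalent, since a delay has no random outcome. Schedulers there are also given values on paths that do not follow them; such values affect no probability.}
These finite paths form a finitely branching tree in which every node has positive probability. The tree induces the usual measure $\mathbb P^\sigma$ on infinite paths. An infinite path is \emph{divergent} if its delays sum to infinity, and $\sigma$ is \emph{time-divergent} if almost every path is divergent.

\subsection{Timed Automata}

\begin{definition}[Deterministic Timed Rabin Automata]
A \emph{DTRA} $\dta$ over the alphabet $2^{\mathit{AP}}$ has finite sets of modes $Q$, clocks $\cY$, rules and Rabin pairs. A \emph{rule} $(q,b,\phi,Y,q')$ says that in mode $q$, on reading $b$ at a valuation satisfying the clock constraint $\phi$, the automaton resets $Y\subseteq\cY$ and enters $q'$. For every mode, symbol and valuation, exactly one rule applies. A set $F\subseteq Q$ is \emph{accepting} if $F\cap H=\emptyset$ and $F\cap K\neq\emptyset$ for some Rabin pair $(H,K)$ of subsets of $Q$.
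\end{definition}

\section{Problem Statement}

Let $\pta$ be a PTA and $\dta$ a DTRA, with $\cX\cap\cY=\emptyset$. The DTRA starts in a given mode with all clocks zero and reads $\lab(\ell^*)$ at time $0$. At each step of $\pta$, it lets the same delay pass and reads the label of the location entered. A mode is \emph{recurring} on an infinite path if it is visited infinitely often. The path is \emph{accepted} if its set of recurring modes is accepting. Let $\pr$ be the probability of acceptance under $\sigma$. The \emph{PTA-DTRA problem} is the following.
\begin{itemize}
\item {\bf Input:} a well-formed PTA, a DTRA and its initial mode.
\item {\bf Output:} $\inf_\sigma\pr$ and $\sup_\sigma\pr$ over the time-divergent schedulers $\sigma$, or the answer that no such scheduler exists.
\end{itemize}
Integers are written in binary, probabilities are fractions, and distributions are listed on their supports. Exponential time means time $2^{\mathrm{poly}}$ in the input size. Completeness refers to comparing the output values with a given rational threshold.

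\section{The PTA-DTRA Problem}

\subsection{Membership in EXPTIME}

\noindent{\bf The Main Idea.}
We write down finitely many linear constraints, with one variable per region. Every solution bounds the acceptance probability from above, because its expectation cannot increase along a path. Conversely, the optimal acceptance probabilities themselves yield a solution.

\smallskip
\noindent{\bf Joint States.}
Take a fresh clock $z$ and put $\cZ=\cX\cup\cY\cup\{z\}$. A \emph{joint state} $s=(\ell,q,\nu)$ consists of a location, a mode and a valuation of $\cZ$ that satisfies $\inv(\ell)$. Its choices are those of the underlying state of $\pta$. It is a \emph{tick} if $\nu(z)\ge1$. The choice $(t,a)$ with outcome $(X,\ell')$ leads to
\[
\bigl(\ell',\,q',\,(\nu+t)[X\cup Y\cup T:=0]\bigr),
\]
where $(q,\lab(\ell'),\phi,Y,q')$ is the rule with $\nu+t\models\phi$, and $T=\{z\}$ if $s$ is a tick and $T=\emptyset$ otherwise. The initial joint state is $s^*=(\ell^*,q^*,\mathbf 0)$, where $q^*$ is the mode reached after reading $\lab(\ell^*)$.

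The added components are functions of the path of $\pta$ so far. Recording them therefore changes neither the schedulers nor the probabilities. We allow paths and schedulers to start at any joint state.

\emph{A path is divergent iff it contains infinitely many ticks.} Indeed, the step that leaves a tick resets $z$, so at least one time unit separates any two ticks. If there are only finitely many ticks, then eventually $z$ is never reset and stays below $1$.

\smallskip
\noindent{\bf Regions and Moves.}
Let $M\ge1$ bound the constants in the clock constraints of $\pta$ and $\dta$, and let $x_0$ be a symbol whose value is always $0$. Write $\nu\approx\mu$ if the two valuations satisfy the same inequalities
\begin{equation}\label{eq:region}
x-y\le c\qquad (x,y\in\cZ\cup\{x_0\},\ c\in\mathbb Z,\ |c|\le M).
\end{equation}
Equivalent valuations agree on all constraints of $\pta$ and $\dta$ and on $z\ge1$. They remain equivalent after a reset, since resetting $x$ amounts to substituting $x_0$ for $x$. The \emph{region} $[s]$ of a joint state $s$ consists of the joint states with the same location, the same mode and an equivalent valuation. For each pair $x,y$, the truth values in (\ref{eq:region}) are monotone in $c$. So there are at most
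\[
N=|L|\cdot|Q|\cdot(2M+2)^{(|\cZ|+1)^2}
\]
regions, which is exponential in the input size.

A choice at $s$ \emph{makes the move} $(r,p)$, where $r=[s]$ and $p$ is the distribution of the region of the next joint state. We call $r$ the \emph{source} of the move, and the regions $r'$ with $p(r')>0$ its \emph{targets}.

\begin{lemma}\label{lem:region}
The same moves can be made at all joint states of a region. The regions reachable from $s^*$ and their moves can be listed in exponential time.
\end{lemma}
\begin{proof}
The \emph{breakpoints} of $\nu$ are $0$ and the numbers $c-\nu(x)$, for $x\in\cZ$ and integers $0\le c\le M$. Each comparison between two breakpoints is an inequality of the form (\ref{eq:region}). So if $\nu\approx\mu$, corresponding breakpoints are ordered in the same way, including ties. By linear interpolation there is an increasing bijection $f$ of $\mathbb R$ with $f(0)=0$ and $f(c-\nu(x))=c-\mu(x)$ for all such $x,c$.

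A delay preserves differences of clocks in $\cZ$, and comparing $\nu(x)+t$ with $c$ means comparing $t$ with $c-\nu(x)$. Hence $\nu+t\approx\mu+f(t)$ for all $t\ge0$. As $f$ maps $[0,t]$ onto $[0,f(t)]$, the pair $(t,a)$ is a choice at $(\ell,q,\nu)$ iff $(f(t),a)$ is a choice at $(\ell,q,\mu)$. For each outcome, these two choices use the same rule and reset the same clocks. Thus they make the same move.

For the second claim, the breakpoints cut $[0,\infty)$ into points and open intervals, on each of which the class of $\nu+t$ is constant. Take one test delay in each piece: the nonnegative breakpoints, the midpoints of consecutive ones, and $M+1$. The invariant holds up to a test delay iff it holds at that one and at all smaller ones. So these $O(|\cZ|M)$ delays suffice to find all moves at a joint state. Now search from $s^*$, keeping one representative of each region found. A new representative arises from an older one by a test delay and a reset. The clock values of the $j$-th representative are therefore multiples of $2^{-j}$ and at most $j(M+1)$. Since $j\le N$, the search takes exponential time.\qed
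\end{proof}

From now on we consider only the listed regions, their joint states and their moves.

\smallskip
\noindent{\bf Recurrent Sets of Moves.}
For a set $E$ of moves, let $\src(E)$ be the set of their sources. An \emph{$E$-walk} is a walk of length at least one in the graph that has an edge from the source of each move in $E$ to each of its targets.

\begin{definition}[Recurrent Sets]
Let $F\subseteq Q$. A set $E$ of moves is \emph{$F$-recurrent} if, from every target of a move in $E$, there is an $E$-walk to a tick region and, for each $q\in F$, an $E$-walk to a region with mode $q$.
\end{definition}

In particular, all targets of such a set lie in $\src(E)$. Every set of moves has a largest $F$-recurrent subset. To find it, repeatedly delete a move with a target that lacks one of the required walks in the current set. By induction, no move of an $F$-recurrent subset is ever deleted, and what remains is $F$-recurrent. This takes time polynomial in $|Q|$ and the size of the list of moves. We use the following sets:
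\begin{itemize}
\item $D$ is the largest $\emptyset$-recurrent set of moves;
\item $E_F$ is the largest $F$-recurrent set of moves whose sources have modes in $F$.
\end{itemize}
Note that $E_F\subseteq D$.

\begin{lemma}\label{lem:rec}
\begin{enumerate}
\item[(a)] Let $E$ be $F$-recurrent and $[s]\in\src(E)$. Some time-divergent scheduler from $s$ makes only moves in $E$ and almost surely visits every mode of $F$ infinitely often.
\item[(b)] A time-divergent scheduler makes only moves in $D$. Under it, almost every path eventually makes only moves in $E_F$, where $F$ is the set of recurring modes of that path.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a path \emph{fair} if, for every move that it makes infinitely often, it visits all targets of that move infinitely often. Under any scheduler, almost every path is fair. To see this, fix a move $m=(r,p)$, a target $r'$ and a number $n$. Whenever $m$ is made, the next region is $r'$ with probability $p(r')$, whatever the past. So the probability that, after step $n$, the move $m$ is made at least $k$ times and $r'$ is never entered is at most $(1-p(r'))^k$. Let $k\to\infty$ and take the countable union over $m,r',n$.

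(a) On successive visits to a region $r$, let the scheduler cycle through the moves of $E$ with source $r$. This is possible by Lemma~\ref{lem:region}, and the path never leaves $\src(E)$. On a fair path, the regions visited infinitely often form a nonempty set of targets of $E$ that is closed under $E$-walks. This set thus contains a tick region and a region with mode $q$ for each $q\in F$.

(b) Let $E$ be the set of all moves that the scheduler makes on paths that follow it. Every target of a move in $E$ is the last region of a finite path that follows the scheduler. That path has positive probability, so it has a divergent continuation that follows the scheduler. This gives an $E$-walk to a tick region. Hence $E$ is $\emptyset$-recurrent, and $E\subseteq D$.

Next, take a fair divergent path. Let $F$ be its set of recurring modes and $E'$ the set of moves that it makes infinitely often. The sources of $E'$ have modes in $F$, and some tail of the path makes only moves in $E'$. This tail visits every target of $E'$, every mode of $F$ and some tick region infinitely often. Hence $E'$ is $F$-recurrent, and $E'\subseteq E_F$.\qed
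\end{proof}

In particular, a time-divergent scheduler from $s$ exists iff $[s]\in\src(D)$.

\smallskip
\noindent{\bf The Linear Program.}
Let $\cG$ be any family of subsets of $Q$. Call a path \emph{good} if its set of recurring modes belongs to $\cG$. For $[s]\in\src(D)$, let $V(s)$ be the supremum of the probability of a good path, over the time-divergent schedulers from $s$. Put $W=\bigcup_{F\in\cG}\src(E_F)$, and consider the following constraints on $v:\src(D)\to[0,1]$:
\begin{equation}\label{eq:lp}
v(r)=1\quad\text{for } r\in W,\qquad\quad
v(r)\ge\sum_{r'}p(r')\,v(r')\quad\text{for }(r,p)\in D.
\end{equation}

\begin{proposition}\label{prop:lp}
If $[s^*]\in\src(D)$, then $V(s^*)$ is the minimum of $v([s^*])$ subject to (\ref{eq:lp}).
\end{proposition}
\begin{proof}
Let $v$ be a solution, let $\sigma$ be a time-divergent scheduler from $s^*$, and let $r_n$ be the region after $n$ steps. By Lemma~\ref{lem:rec}(b), $\sigma$ makes only moves in $D$, so the expectation $\mathbb E^\sigma[v(r_n)]$ does not increase with $n$. By the same lemma, almost every good path eventually stays in $W$. Therefore
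\[
\mathbb P^\sigma(\text{good})\le\liminf_n\mathbb P^\sigma(r_n\in W)\le\liminf_n\mathbb E^\sigma[v(r_n)]\le v([s^*]).
\]
Thus $V(s^*)\le v([s^*])$ for every solution $v$.

Conversely, put $u(r)=\inf_{s\in r}V(s)$. Since $u([s^*])\le V(s^*)$, it suffices to show that $u$ is a solution.

Let $s\in r\in\src(E_F)$ with $F\in\cG$. Under the scheduler that Lemma~\ref{lem:rec}(a) gives for $E_F$, almost surely all modes of $F$ recur, and no other mode occurs. So $V(s)=1$, and hence $u(r)=1$.

Let $(r,p)\in D$, $s\in r$ and $\varepsilon>0$. By Lemma~\ref{lem:region}, some choice at $s$ makes the move $(r,p)$. Take this choice. From each resulting joint state $s'$, continue with a time-divergent scheduler that achieves at least $V(s')-\varepsilon$; one exists because $[s']\in\src(D)$. Neither divergence nor goodness depends on the first step. So the combined scheduler is time-divergent, and $V(s)\ge\sum_{r'}p(r')u(r')-\varepsilon$. Let $\varepsilon\to0$ and take the infimum over $s\in r$.\qed
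\end{proof}

\begin{proposition}\label{prop:upper}
The PTA-DTRA problem can be solved exactly in exponential time.
\end{proposition}
\begin{proof}
List the regions and moves, and compute $D$ and all $2^{|Q|}$ sets $E_F$. If $[s^*]\notin\src(D)$, there is no time-divergent scheduler. Otherwise apply Proposition~\ref{prop:lp} twice. The family of accepting sets gives $\sup_\sigma\pr$, and the family of non-accepting sets gives $1-\inf_\sigma\pr$. Both linear programs have exponential size. The optimum of a rational linear program can be computed in time polynomial in its bit size~\cite{Kha79}.\qed
\end{proof}

\subsection{The Hardness Result}

\noindent{\bf The Main Idea.}
The specification simulates an alternating machine. The length of a delay resolves an existential branching, and a coin toss resolves a universal one. A tape cell is stored by recording which of two clocks was reset last.

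Let $\pta_{\mathrm{coin}}$ be the PTA without clocks that has two locations, labelled $\emptyset$ and $\{h\}$, of which the first is initial. Its invariants are $\mathbf{true}$. Its only action is always enabled and leads to each location with probability $1/2$. A scheduler for it chooses only the delays.

\begin{proposition}\label{prop:lower}
For the fixed PTA $\pta_{\mathrm{coin}}$ and a DTRA given as input, it is EXPTIME-hard to decide whether $\sup_\sigma\pr=1$, and also whether $\inf_\sigma\pr=0$.
\end{proposition}
\begin{proof}
Every language in EXPTIME is decided by an alternating Turing machine in polynomial space~\cite{CKS81}. We make the usual normalizations. On a given input, the machine works within $n$ binary cells, whose initial contents $w_1\dots w_n$ are computable in polynomial time. It starts on cell $1$ in a non-halting state $k_0$ and halts on all branches. Each non-halting state is existential or universal, and for each scanned bit it offers two instructions, numbered $0$ and $1$. Let $B$ bound the length of the branches on this input.

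The DTRA has the initial mode $\init$, the modes $\acc$ and $\rej$, and a mode $(k,i)$ for each non-halting state $k$ and head position $i$. Its only Rabin pair is $(\emptyset,\{\acc\})$. Its clocks are $y_0$, which measures the latest delay, and $y_i,y_i'$ for $1\le i\le n$. We maintain that
\begin{equation}\label{eq:tape}
\text{cell $i$ holds $w_i$ if $y_i\le y_i'$, and holds $1-w_i$ otherwise.}
\end{equation}
On either symbol, $\init$ goes to $(k_0,1)$, while $\acc$ and $\rej$ loop. Mode $(k,i)$ goes to $\rej$ if $y_0\le0$. If $y_0>0$, it performs one machine step:
\begin{itemize}
\item It reads cell $i$ by testing $y_i\le y_i'$.
\item If $k$ is existential, it selects instruction $0$ when $y_0\le1$ and instruction $1$ otherwise. If $k$ is universal, it selects instruction $0$ on the symbol $\emptyset$ and instruction $1$ on $\{h\}$.
\item It resets $y_0$. It also resets $y_i$ if the instruction writes $w_i$, and $y_i'$ otherwise.
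\item It enters the mode for the new state and head position, or $\acc$ or $\rej$ if the machine halts with that verdict.
\end{itemize}
For each mode and symbol there are at most five rules, and their guards partition the valuations. So this is a DTRA, constructible in polynomial time.

Property (\ref{eq:tape}) holds initially and is unaffected by delays. A machine step follows a positive delay, so all clocks are positive just before it. The clock of cell $i$ that is reset thus becomes strictly smaller than its partner, and (\ref{eq:tape}) is preserved. Consequently, every path enters $\acc$ or $\rej$ within $B$ steps.

If the machine accepts, let the scheduler choose delays $1$ and $2$ so as to select an accepting successor at every existential configuration. This scheduler is time-divergent, and all its paths enter $\acc$. So $\sup_\sigma\pr=1$.

If the machine rejects, fix any scheduler and consider a rejecting non-halting configuration. A zero delay leads to $\rej$. After a positive delay, at least one outcome of the coin leads to a rejecting successor: both do if the configuration is existential. Hence some path of at most $B$ steps follows the scheduler and ends in $\rej$. It has probability at least $2^{-B}$, so $\sup_\sigma\pr\le1-2^{-B}<1$.

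Finally, replacing the Rabin pair by $(\emptyset,\{\rej\})$ turns $\pr$ into $1-\pr$. This gives the claim about the infimum.\qed
\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:lower} together prove the main theorem of~\cite{FLL17}.

\begin{theorem}
The PTA-DTRA problem is EXPTIME-complete. Both the infimum and the supremum over time-divergent schedulers can be computed exactly in exponential time, and the threshold problem for each is EXPTIME-hard even for the fixed PTA $\pta_{\mathrm{coin}}$.
\end{theorem}

\begin{remark}
Proposition~\ref{prop:lp} makes no assumption on $\cG$. The upper bound therefore holds for every acceptance condition that depends only on the set of recurring modes and can be tested on such a set in exponential time. Muller, Streett and parity conditions are examples.
\end{remark}

\section{Conclusion}

We proved that model-checking PTAs against DTRAs over time-divergent schedulers is EXPTIME-complete. The upper bound rests on two elementary lemmas and a linear program. The lower bound shows that the clocks of the specification alone account for the complexity. The algorithm enumerates all reachable regions and all sets of modes, so its purpose is a short proof, and we make no claim about practical efficiency.

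\section{Related Works}\label{sec:related}

The theorem is due to Fu, Li and Li~\cite{FLL17}. Their proof and the work of Sproston~\cite{Spr11} on which it builds are the closest to ours. Our joint states are the semantic counterpart of their product. Their extended actions are needed to express the selection of a rule in the syntax of a PTA, which we never have to do. More recently, Sproston~\cite{Spr26} treated multiple objectives for PTAs, including time-divergence as one objective, by relating strategies of a PTA to those of its region MDP. Proposition~\ref{prop:lp} avoids such a relation for the single objective considered here.

Regions are due to Alur and Dill~\cite{AD94}, and were applied to PTAs in~\cite{KNSS02}. Lemma~\ref{lem:region} is a version of that construction. Its map $f$ is in the spirit of the monotone changes of time used by Boja\'nczyk and Lasota~\cite{BL12}. Detecting divergence with one extra clock is a known device~\cite{TYB05}, and almost-sure divergence in PTAs is studied in~\cite{KNSS02,Spr09}. Recurrent sets are a relaxation of end components that does not require strong connectivity. The fairness argument in Lemma~\ref{lem:rec} comes from that theory~\cite{CY95,dA97}. The constraints (\ref{eq:lp}) have the form of the classical linear program for maximal reachability in finite MDPs~\cite[Chapter~10]{BK08}.

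Laroussinie and Sproston~\cite{LS07} proved that almost-sure reachability in PTAs is EXPTIME-hard, and the idea of replacing universal branching by chance appears in their work. Encoding a tape cell by comparing two clocks is known from hardness proofs for timed automata; see Aceto and Laroussinie~\cite{AL02}. Proposition~\ref{prop:lower} combines these two ideas and places the whole simulation in the specification. It uses comparisons between clocks and an unbounded number of clocks. It is thus incomparable with the result of Jurdzi\'nski, Laroussinie and Sproston~\cite{JLS08}, where the PTA is part of the input but has only two clocks and no such comparisons.

\begin{thebibliography}{99}

\bibitem{AL02}
Aceto, L., Laroussinie, F.: Is your model checker on time? On the complexity of model checking for timed modal logics. J. Log. Algebr. Program. 52--53, 7--51 (2002)

\bibitem{AD94}
Alur, R., Dill, D.L.: A theory of timed automata. Theor. Comput. Sci. 126(2), 183--235 (1994)

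\bibitem{BK08}
Baier, C., Katoen, J.-P.: Principles of Model Checking. MIT Press (2008)

\bibitem{BL12}
Boja\'nczyk, M., Lasota, S.: A machine-independent characterization of timed languages. In: ICALP (2012)

\bibitem{CKS81}
Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. J. ACM 28(1), 114--133 (1981)

\bibitem{CY95}
Courcoubetis, C., Yannakakis, M.: The complexity of probabilistic verification. J. ACM 42(4), 857--907 (1995)

\bibitem{dA97}
de Alfaro, L.: Formal Verification of Probabilistic Systems. PhD thesis, Stanford University (1997)

\bibitem{FLL17}
Fu, H., Li, Y., Li, J.: Verifying probabilistic timed automata against omega-regular dense-time properties. arXiv:1712.00275 (2017)

\bibitem{JLS08}
Jurdzi\'nski, M., Laroussinie, F., Sproston, J.: Model checking probabilistic timed automata with one or two clocks. Log. Methods Comput. Sci. 4(3) (2008)

\bibitem{Kha79}
Khachiyan, L.G.: A polynomial algorithm in linear programming. Soviet Math. Dokl. 20, 191--194 (1979)

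\bibitem{KNSS02}
Kwiatkowska, M., Norman, G., Segala, R., Sproston, J.: Automatic verification of real-time systems with discrete probability distributions. Theor. Comput. Sci. 282(1), 101--150 (2002)

\bibitem{LS07}
Laroussinie, F., Sproston, J.: State explosion in almost-sure probabilistic reachability. Inf. Process. Lett. 102(6), 236--241 (2007)

\bibitem{Spr09}
Sproston, J.: Strict divergence for probabilistic timed automata. In: CONCUR (2009)

\bibitem{Spr11}
Sproston, J.: Discrete-time verification and control for probabilistic rectangular hybrid automata. In: QEST (2011)

\bibitem{Spr26}
Sproston, J.: Probabilistic timed automata with multiple sure and threshold objectives. arXiv:2611.29365 (2026)

\bibitem{TYB05}
Tripakis, S., Yovine, S., Bouajjani, A.: Checking timed B\"uchi automata emptiness efficiently. Formal Methods Syst. Des. 26(3), 267--292 (2005)

\end{thebibliography}
\end{document}
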